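# How much can grouping cost? Hodges–Lehmann bounds for the efficiency of the OSCAR relative to the Elastic Net

Claude

*Autonomous unpublished manuscript*

**Summary.** The OSCAR forms exact groups of coefficients, and the Elastic Net does not. This paper asks how much accuracy can be lost in exchange. With normal errors and ideal tuning of both methods, each is scored by its gain, the amount by which it lowers the mean squared error of least squares. For an orthogonal design with $p$ predictors, any coefficient vector and any error variance $\sigma^2$, the OSCAR keeps at least $108/125=86.4\%$ of the gain of the Elastic Net, up to a remainder $4\sigma^2\sqrt p$. The constant cannot be increased. The bound holds without remainder in the limit for independent Gaussian predictors and i.i.d. coefficients when $n/p\to\delta>1$. For any full-rank design, with i.i.d. coefficients from a regular symmetric density, the ratio of the gains has a small-noise limit that does not depend on the design. Over such densities its infimum is exactly $(108/125)(2p-2)/(2p-1)$, and its supremum is infinite.

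**Key words:** Elastic Net; Penalization; Relative efficiency; Shrinkage; Supervised clustering; Wilcoxon scores.

## 1. Introduction

Choosing a penalty for the structure that it produces raises the question of what that structure costs. The OSCAR of Bondell and Reich (2008) is chosen because it sets some coefficients equal in magnitude. In their five simulated examples its median error was always the smallest or second smallest, the competitors being ridge regression, the LASSO and the Elastic Net (Zou and Hastie, 2005). In the fifth example, however, it trailed the Elastic Net by 51.8 to 40.7. Simulations cannot show how bad the worst case is.

It is not evident that there should be any guarantee. Both methods have two tuning parameters and both contain the LASSO. Only the Elastic Net contains ridge regression, which is the Bayes rule for centered i.i.d. normal coefficients. The OSCAR penalty is piecewise linear, like that of the LASSO, and the LASSO can capture an arbitrarily small part of the improvement offered by ridge regression.

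Most theory for the OSCAR treats it as a sorted $L_1$ penalty, or SLOPE (Bogdan et al., 2015). Figueiredo and Nowak (2014) bound its error up to constant factors. Su and Candès (2016) and Bellec et al. (2018) prove minimax results for other weight sequences over sparse classes. The closest work is that of Hu and Lu (2019) and Wang et al. (2022), both for Gaussian designs. Hu and Lu find the limiting error of SLOPE and show that it can imitate any odd, nondecreasing, 1-Lipschitz shrinkage rule. This requires designing the entire weight sequence from the distribution of the coefficients. Wang et al. show that ridge regression beats SLOPE with bounded weights when the noise is large. Neither bounds the worst-case efficiency of the two-parameter OSCAR.

The starting point here is that the OSCAR weights are linear in the ranks of the absolute coefficients, so they mix sign scores with Wilcoxon signed-rank scores. Hodges and Lehmann (1956) proved that the Wilcoxon test has efficiency at least $108/125$ relative to the $t$ test. Shrinkage risk and location efficiency are known to lead to related variational problems (see Bickel, 1981). Ranks have been applied to residuals (Jaeckel, 1972), and rank estimators have themselves been shrunk (Sen and Saleh, 1985). In the OSCAR, the ranks instead determine the amount of shrinkage.

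This analogy suggests a comparison with ridge regression, but it does not settle the comparison with the Elastic Net. The latter sets a threshold and a rate of shrinkage beyond it, independently of each other. In the OSCAR, a large slope in the weights moves the threshold as well. The main step of this paper, Proposition 1, shows that the constant $108/125$ nevertheless holds at every noise level.

Section 2 states the three theorems. Section 3 describes the one-dimensional inequality behind them, and Section 4 discusses their scope. The proofs are in the appendices.

## 2. The efficiency of the OSCAR

### 2.1 *Formulation*

Let $\mathbf y=\mathbf X\beta+\epsilon$, where $\mathbf X$ is $n\times p$ of rank $p\ge2$ and $\epsilon\sim N(0,\sigma^2\mathbf I)$. Both estimators minimize $\frac12\|\mathbf y-\mathbf Xv\|^2+J(v)$ over $v$. For tuning parameters $a,b\ge0$, the penalties are

$$
J_O(v)=\sum_{j=1}^p\Big(a+b\,\frac{j-1}{p-1}\Big)|v|_{(j)},\qquad
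J_E(v)=\sum_{j=1}^p\Big(a|v_j|+\frac b2v_j^2\Big),
$$

where $|v|_{(1)}\le\dots\le|v|_{(p)}$. The first is the OSCAR, with $a=\lambda/2$ and $b=\lambda c(p-1)/2$ in the original notation, and with the limiting case $a=0$ included. The second is the Elastic Net in its penalized form, called "naive" by Zou and Hastie. Their rescaled form is the LASSO when the design is orthogonal, and is not considered otherwise.

For a positive definite matrix $V$, the risk of $\hat\beta$ is $E(\hat\beta-\beta)^TV(\hat\beta-\beta)$. If $\beta$ is random, it is independent of $\epsilon$ and is included in the expectation. The *gain* of $\hat\beta$ is the risk of least squares minus the risk of $\hat\beta$.

Let $\Delta_O$ and $\Delta_E$ be the suprema of the two gains over nonrandom $(a,b)$. Both are nonnegative, and $\Delta_E$ is at least the gain of the best ridge regression and of the best LASSO. Throughout,

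$$\alpha=108/125 .$$

### 2.2 *Arbitrary correlation and small noise*

Call a density $f$ *regular* if it is symmetric about zero and absolutely continuous, with finite variance and finite Fisher information. For a density $h$ on $[0,\infty)$, write

$$I=\int h^2,\qquad m_k=\int x^kh(x)\,dx .$$

**Theorem 1.** *Fix $\mathbf X$ of rank $p\ge2$ and a positive definite $V$. Let the $\beta_j$ be i.i.d. with regular density $f$, and let $h=2f$ on $[0,\infty)$. Put $\Omega=(\mathbf X^T\mathbf X)^{-1}$ and $q=(2p-1)/\{6(p-1)\}$. As $\sigma\to0$,*

$$\sigma^{-4}\Delta_O\to\operatorname{tr}(\Omega V\Omega)\,\Gamma_O,\qquad \sigma^{-4}\Delta_E\to\operatorname{tr}(\Omega V\Omega)\,\Gamma_E,$$

*where, maximizing over $a,b\ge0$ not both zero,*

$$
\Gamma_O=\max\frac{\{ah(0)+bI\}^2}{a^2+ab+qb^2},\qquad
\Gamma_E=\max\frac{\{ah(0)+b\}^2}{a^2+2abm_1+b^2m_2}. \tag{1}
$$

*Over all regular $f$,*

$$\inf_f\frac{\Gamma_O}{\Gamma_E}=\frac{108}{125}\cdot\frac{2p-2}{2p-1},\qquad \sup_f\frac{\Gamma_O}{\Gamma_E}=\infty .$$

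In this regime the gains are of second order, since the risks are of order $\sigma^2$. Correlation changes both gains by the same factor, so it has no effect on the limiting efficiency. The lower bound is $0.806$ for $p=8$ and $0.853$ for $p=40$, the dimensions simulated by Bondell and Reich. For normal coefficients the ratio tends to $3/\pi\approx0.955$ as $p$ grows.

Remark: The pairwise term is responsible for the guarantee. With $b=0$ the same proof replaces $\Gamma_O$ by $h(0)^2$, which can be zero.

### 2.3 *Orthogonal predictors and arbitrary noise*

The next result needs no limit and no assumption on the coefficients.

**Theorem 2.** *Let $\mathbf X^T\mathbf X=V=\mathbf I$. For every $p\ge2$, $\sigma>0$ and $\beta\in\mathbb R^p$,*

$$\Delta_O\ \ge\ \frac{108}{125}\,\Delta_E-4\sigma^2\sqrt p . \tag{2}$$

*No larger constant can replace $108/125$, even if the remainder is replaced by any $\sigma^2o(p)$.*

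Ridge regression alone gives $\Delta_E\ge p\sigma^4/(\sigma^2+\|\beta\|^2/p)$. The remainder is therefore negligible for large $p$ when $\|\beta\|^2/(p\sigma^2)$ is bounded.

Remark: There is no such bound in the other direction. Suppose that all coefficients have the same magnitude $\mu$. Then $\Delta_O\ge\sigma^2\{3p/(4\pi)-2\sqrt p-1\}$ for every $\mu$, whereas $\Delta_E/(p\sigma^2)\to0$ as $\mu/\sigma\to\infty$. Both facts are verified in Appendix C.

### 2.4 *Gaussian predictors and arbitrary noise*

When $p$ is comparable to $n$, the Gram matrix of independent predictors is far from the identity. The bound persists.

**Theorem 3.** *Let $\mathbf X$ have i.i.d. $N(0,1/n)$ entries, with $n/p\to\delta\in(1,\infty)$ and $\sigma>0$ fixed. Let the $\beta_j$ be i.i.d. copies of $B$, where $0<EB^2<\infty$, and let $\mathbf X,\beta,\epsilon$ be independent. For fixed $(a,b)$, the losses $\|\hat\beta-\beta\|^2/p$ of the OSCAR and the Elastic Net converge in probability to constants $L_O(a,b)$ and $L_E(a,b)$. With $L_0=\delta\sigma^2/(\delta-1)$ the limit for least squares,*

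$$L_0-\inf_{a,b}L_O(a,b)\ \ge\ \frac{108}{125}\Big\{L_0-\inf_{a,b}L_E(a,b)\Big\}.$$

## 3. Reduction to one dimension

### 3.1 *A scalar inequality*

Two moment bounds are needed. The second is that of Hodges and Lehmann (1956), and the first has the same proof.

**Lemma 1.** *Every density on $[0,\infty)$ with finite $I$ and $m_2$ satisfies $Im_1\ge4/9$ and $3I^2m_2\ge\alpha$.*

Let $B$ have finite second moment, let $Z\sim N(0,1)$ be independent of $B$, and put $Y=B+Z$. Let $F$ be the distribution function of $W=|Y|$. With $\phi$ the standard normal density, the density of $W$ is

$$h(w)=E\{\phi(w-B)+\phi(w+B)\}=2\phi(w)\,E\{e^{-B^2/2}\cosh(Bw)\}\le\sqrt{2/\pi}. \tag{3}$$

A *rule* is a Lipschitz function $r$ on $[0,\infty)$. It estimates $B$ by $\eta_r(Y)=\operatorname{sign}(Y)\{W-r(W)\}$. By the identity of Stein (1981), with a term for the jump at zero, its gain is

$$G(r)=1-E\{\eta_r(Y)-B\}^2=2r(0)h(0)+2Er'(W)-Er(W)^2 . \tag{4}$$

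The Elastic Net rules are

$$r_{\lambda,\kappa}(w)=\min(w,\lambda)+\kappa(w-\lambda)_+,\qquad\lambda\ge0,\quad0\le\kappa\le1,$$

where $\lambda=a$ and $\kappa=b/(1+b)$, and $\kappa=1$ is a limiting case. Let $G_E$ be the supremum of their gains. Let $G_O$ be the supremum of the gains of the following rules, with $a\ge0$:

$$
\begin{aligned}
&\text{type I:}&&r(w)=a+bF(w),&&0\le b\le\sqrt3;\\
&\text{type II:}&&r(w)=\min\{w,\ a+bF(w)\},&&0\le b\le\sqrt{\pi/2}.
\end{aligned}
$$

**Proposition 1.** *For every $B$ with finite second moment, $G_O\ge\alpha G_E$.*

### 3.2 *From scalar rules to the OSCAR*

The OSCAR does essentially as well as a rule of either type.

**Lemma 2.** *Let $\mathbf X=\mathbf I$ and $\sigma=1$. Let the $\beta_j$ be independent, possibly constant, with finite second moments, and let the law of $B$ be the average of their laws. Let $\hat\beta$ be the OSCAR estimate with parameters $a,b\ge0$.*

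*(i) For $r=a+bF$,*
$$\{E\|\hat\beta-\beta\|^2\}^{1/2}\le[p\{1-G(r)\}]^{1/2}+b .$$

*(ii) If $b\sup h\le1$ and $r(w)=\min\{w,a+bF(w)\}$, then*
$$E\sum_j\{\hat\beta_j-\eta_r(y_j)\}^2\le b^2 .$$

Part (i) rests on an exact property of grouping. Subtracting the rank weights from the $|y_j|$ can reverse their order or make them negative. The OSCAR repairs this by forming groups and zeros, and the repair never increases the risk, whatever the true coefficients are.

## 4. Discussion

In the settings of Theorems 2 and 3, the OSCAR asymptotically gives up at most 13.6% of the improvement available from ridge regression, the LASSO or the Elastic Net. The examples that approach the bound in Theorem 2 have large coefficients spread according to a parabolic density. When the coefficients are large and equal in magnitude, the OSCAR removes a fixed fraction of the least squares risk and the Elastic Net removes almost none.

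All comparisons use ideal tuning, so they do not include the cost of choosing $(a,b)$ from the data. Arbitrary correlation is covered only for small noise and i.i.d. symmetric coefficients. Coefficients aligned with the correlation structure, as in the fifth example of Bondell and Reich, are not covered, and neither is $p\ge n$ in Theorem 3. No claim is made that the constant in Theorem 3 is sharp.

## Appendix A

*Proof of Lemma 1.* For $L>0$, the Cauchy–Schwarz inequality gives

$$1-\frac{m_k}{L^k}\le\int h(x)\{1-(x/L)^k\}_+\,dx\le\Big[I\int_0^L\{1-(x/L)^k\}^2dx\Big]^{1/2}.$$

The last integral is $L/3$ for $k=1$ and $8L/15$ for $k=2$. Take $L=3m_1$ and $L=(5m_2)^{1/2}$, respectively. ∎

*Proof of Theorem 1.* Write the least squares estimate as $u=\beta+\sigma\zeta$, where $\zeta\sim N(0,\Omega)$. Write either penalty as $\sigma^2J$, where $J$ has parameters $(a,b)$. The optimality condition is

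$$\hat\beta=u-\sigma^2\Omega\gamma,\qquad\gamma\in\partial J(\hat\beta), \tag{5}$$

and $\gamma$ is a function of $u$. Let $\psi_j=-f'(\beta_j)/f(\beta_j)$. Integration by parts in $\beta$ gives $E(\sigma\zeta\mid u)=\sigma^2\Omega E(\psi\mid u)$. With $M=\Omega V\Omega$, the gain is therefore exactly

$$\sigma^4E(2\psi^TM\gamma-\gamma^TM\gamma). \tag{6}$$

Consider any sequence $\sigma\to0$ and any tuning parameters for which (6) is nonnegative. Since $\psi\in L^2$, the vectors $\gamma$ are bounded in $L^2$, and (5) shows that $\hat\beta\to\beta$ in probability. For the OSCAR, $\max_j|\gamma_j|=a+b$ with probability tending to one. For the Elastic Net, there is a $c_0>0$ such that $|\gamma_1|\ge a+bc_0$ with probability bounded away from zero. In both cases $(a,b)$ stays bounded. It thus suffices to find the limit of the expectation in (6) when $(a,b)$ converges.

In that case (5) gives $\|\gamma\|\le\text{const}\cdot(1+\|u\|)$ for small $\sigma$. Hence $\hat\beta\to\beta$ almost surely. The $|\beta_j|$ are almost surely distinct and nonzero, so $\gamma\to\gamma^0=\nabla J(\beta)$ almost surely and, by domination, in $L^2$.

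Changing the sign of $\beta_j$ changes the signs of $\psi_j$ and $\gamma^0_j$ and leaves the other coordinates alone. The off-diagonal entries of $M$ therefore contribute nothing in the limit. By exchangeability, the expectation in (6) tends to

$$\operatorname{tr}(M)\,E\{2\psi_1\gamma_1^0-(\gamma_1^0)^2\}.$$

For the Elastic Net, $\gamma_1^0=a\operatorname{sign}(\beta_1)+b\beta_1$, so

$$E\psi_1\gamma_1^0=ah(0)+b,\qquad E(\gamma_1^0)^2=a^2+2abm_1+b^2m_2 .$$

For the OSCAR, $\gamma_1^0=\operatorname{sign}(\beta_1)(a+bU)$, where $U$ is the fraction of the other $p-1$ magnitudes that lie below $|\beta_1|$. It is uniform on $\{0,1/(p-1),\dots,1\}$, and $E(U\mid\beta_1)=\int_0^{|\beta_1|}h$. Thus

$$E\psi_1\gamma_1^0=ah(0)+bI,\qquad E(\gamma_1^0)^2=a^2+ab+qb^2 .$$

Maximizing over the common scale of $(a,b)$ gives (1).

Given a pair $(a,b)$ for the Elastic Net, use $(a,b/I)$ for the OSCAR. The numerators in (1) agree. By Lemma 1, the OSCAR denominator is at most

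$$a^2+\frac98\cdot2abm_1+\frac{3q}\alpha b^2m_2\le\frac{3q}\alpha(a^2+2abm_1+b^2m_2),$$

because $3q/\alpha>125/108>9/8$. Hence $\Gamma_O/\Gamma_E\ge\alpha/(3q)$, which is the stated bound.

Finally, let $h$ be the square of a smooth function with compact support in $(0,\infty)$. Then $f$ is regular, $h(0)=0$, and $\Gamma_O/\Gamma_E=I^2m_2/q$. Such densities, supported in $(0,1)$, can converge boundedly to $\frac32(1-x^2)$, for which $I=6/5$ and $m_2=1/5$. This gives the infimum. Concentrating $h$ near $1$ gives the supremum. ∎

## Appendix B

*Proof of Proposition 1.* It must be shown that $G_O\ge\alpha G(r_{\lambda,\kappa})$ for each $(\lambda,\kappa)$.

*Step 1: $\lambda\le0.35$.* Put $\rho=1-\kappa$ and $\bar r(w)=\rho\lambda+\kappa w$. The estimates from $r_{\lambda,\kappa}$ and $\bar r$ differ only when $W<\lambda$, where they equal $0$ and $-\rho\operatorname{sign}(Y)(\lambda-W)$. Therefore

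$$G(r_{\lambda,\kappa})-G(\bar r)=E\{\rho^2(\lambda-W)_+^2+2\rho B\operatorname{sign}(Y)(\lambda-W)_+\}.$$

Given $B=\mu$, the right side equals

$$2e^{-\mu^2/2}\int_0^\lambda\phi(w)\{\rho^2(\lambda-w)^2\cosh(\mu w)+2\rho(\lambda-w)\mu\sinh(\mu w)\}\,dw .$$

Use $\mu\sinh(\mu w)\le\mu^2w\cosh(\mu w)$ and $\cosh(\mu w)\le e^{\mu^2\lambda^2/2}$. The expression is then at most $\frac23\phi(0)\rho\lambda^3(1+\mu^2)e^{-0.438\mu^2}$. Here $\frac23\phi(0)<0.266$, and the factor involving $\mu$ has maximum $e^{-0.562}/0.438<1.31$. Hence

$$G(r_{\lambda,\kappa})-G(\bar r)\le0.35\rho\lambda^3 . \tag{7}$$

Let $I,m_1,m_2$ refer to the density (3), and take $r=\alpha(\rho\lambda+\kappa F/I)$. Since $F(W)$ is uniform, (4) and Lemma 1 give

$$
\begin{aligned}
\alpha^{-1}G(r)&=2\{\rho\lambda h(0)+\kappa\}-\alpha\Big(\rho^2\lambda^2+\frac{\rho\lambda\kappa}I+\frac{\kappa^2}{3I^2}\Big)\\
&\ge G(\bar r)+(1-\alpha)\rho^2\lambda^2+(2-9\alpha/4)\rho\lambda\kappa m_1\\
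&=G(\bar r)+\rho\lambda\,(0.136\,\lambda\rho+0.056\,m_1\kappa).
\end{aligned}
$$

Now $m_1\ge E|Z|>0.79$, so both $0.136\lambda$ and $0.056m_1$ are at least $0.35\lambda^2$. As $\rho+\kappa=1$, comparison with (7) yields $G(r)\ge\alpha G(r_{\lambda,\kappa})$.

Replace $r$ by its nonnegative multiple of largest gain, say $a+bF$. The gain of that multiple equals its mean square $a^2+ab+b^2/3$, and no gain exceeds $1$. So $b\le\sqrt3$, and the rule is of type I.

*Step 2: reductions for $\lambda>0.35$.* Define

$$Q=F(\lambda),\quad P=1-Q,\quad K=E\min(W,\lambda)^2,\quad C=\lambda E(W-\lambda)_+,\quad S=E(W-\lambda)_+^2 .$$

Let $A=2Q-K$, the gain of the LASSO at threshold $\lambda$. By (4),

$$G(r_{\lambda,\kappa})=A+2\kappa(P-C)-\kappa^2S .$$

It may be assumed that $\kappa$ maximizes this over $[0,1]$. If $\kappa=0$, the rule is of type II. If $\kappa=1$, it is the zero estimate, whose gain is a limit of type II gains as $a\to\infty$. Otherwise

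$$G(r_{\lambda,\kappa})=A+D,\qquad D=\kappa^2S=\kappa(P-C)>0 .$$

Since $EW^2=K+2C+S$,

$$G(r_{\lambda,\kappa})-G(r_{0,\kappa})=(1-\kappa)\{A-\kappa(K+2C)\}.$$

If this is negative, Step 1 applied to $r_{0,\kappa}$ finishes the proof. Assume therefore that

$$A\ge\kappa(K+2C). \tag{8}$$

The zero estimate has gain $A+D-D(1-\kappa)^2/\kappa^2$. If $\kappa\ge0.731$, then $(1-\kappa)^2/\kappa^2<1-\alpha$, so this gain is at least $\alpha(A+D)$. Assume also that $\kappa<0.731$.

Put $R=A/D$ and $\xi=C/(P-C)$. Then

$$R\ge2\xi,\qquad P\ge\frac{1+\xi}{1+0.866R},\qquad\xi\ge0.31 . \tag{9}$$

The first inequality is immediate from (8). For the second, (8) gives

$$2(Q+C)=A+K+2C\le A(1+\kappa)/\kappa=(1+\kappa)R(P-C).$$

Therefore $1=(P-C)+(Q+C)\le(P-C)(1+0.866R)$, and $P-C=P/(1+\xi)$.

For the third, $C/P$ is the mean of $\lambda(W-\lambda)$ given $W>\lambda$. By (3), the conditional density of this variable at $x>0$ is $\exp\{-x-x^2/(2\lambda^2)\}$ times a nondecreasing function. Its ratio to the density for $B=0$ and $\lambda=0.35$ is thus nondecreasing, so its mean is at least as large. With $\Phi$ the standard normal distribution function,

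$$\frac CP\ge0.35\Big\{\frac{\phi(0.35)}{1-\Phi(0.35)}-0.35\Big\}>0.239,$$

which implies $\xi>0.31$.

*Step 3: a rule with the same threshold.* Let $H=\int_\lambda^\infty h^2$. Lemma 1, applied to the density $h(\lambda+\cdot)/P$, gives

$$\frac{\lambda P^3}H\le\frac94C,\qquad\frac{\alpha P^5}{3H^2}\le S . \tag{10}$$

Choose

$$\theta=\min\Big\{1,\frac{0.91(1+\xi)^{3/2}}{1+0.866R}\Big\},\qquad b=\frac{\theta\alpha\kappa P}H,\qquad a=\lambda-bQ .$$

By (10) and (9),

$$b^2\le\frac{3\alpha\theta^2D}{P^3}=\frac{3\alpha\kappa\theta^2}{P^2(1+\xi)}\le3\alpha(0.731)(0.91)^2<\frac\pi2 .$$

By (3), $w-bF(w)$ is then nondecreasing. Hence $a\ge0$, and the type II rule $r$ with these parameters equals $w$ for $w\le\lambda$ and $\lambda+b\{F(w)-Q\}$ for $w>\lambda$. Using (4), (10), $\kappa P=D(1+\xi)$ and $\kappa C=D\xi$,

$$G(r)=A+2bH-\lambda bP^2-\frac{b^2P^3}3\ \ge\ A+\alpha D\Big\{1-(1-\theta)^2-\frac{\theta\xi}4\Big\}.$$

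Since $(1-\alpha)/\alpha=17/108$, this is at least $\alpha(A+D)$ provided that

$$(1-\theta)^2+\frac{\theta\xi}4\le\frac{17}{108}R . \tag{11}$$

*Step 4: proof of (11).* If $\theta\ge0.86$, then $(1-\theta)^2<0.02<7\xi/108$. The left side of (11) is then at most $34\xi/108$, and $R\ge2\xi$ applies.

If $\theta<0.86$, then $0.866R=0.91(1+\xi)^{3/2}/\theta-1$. Because $17/108>0.18\times0.866$, it suffices to show that

$$\theta(1-\theta)^2+\frac{\theta^2\xi}4+0.18\,\theta\le0.1638(1+\xi)^{3/2}.$$

The derivative in $\xi$ is below $0.19$ on the left and above $0.24$ on the right, so only $\xi=0.31$ needs checking. There the right side exceeds $0.245$. The left side is $\theta^3-1.9225\theta^2+1.18\theta$. Its maximum on $[0,0.86]$ is at its local maximum $\theta=0.509\ldots$ or at $0.86$. The values there are $0.234\ldots$ and $0.228\ldots$, so (11) holds. ∎

## Appendix C

*Proof of Lemma 2.* Let $U_j$ be the fraction of the $|y_k|$, $k\ne j$, that lie below $|y_j|$. Define

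$$\tilde\beta_j=\operatorname{sign}(y_j)(|y_j|-a-bU_j),\qquad\bar\beta_j=\operatorname{sign}(y_j)\{|y_j|-a-bF(|y_j|)\}.$$

Given $y_j$, the variable $U_j$ has variance at most $1/\{4(p-1)\}$, and its mean is within $1/p$ of $F(|y_j|)$. Hence

$$E\|\tilde\beta-\bar\beta\|^2\le b^2\Big\{\frac p{4(p-1)}+\frac1p\Big\}\le b^2 . \tag{12}$$

Let $\mathcal C(\mathbf y)$ be the closed convex cone of vectors whose signs and order of magnitudes weakly agree with those of $\mathbf y$. Matching a vector's signs and order to those of $\mathbf y$ preserves the penalty and does not increase the squared error, so $\hat\beta\in\mathcal C(\mathbf y)$. The penalty is linear on this cone. Completing the square shows that $\hat\beta$ is the projection of $\tilde\beta$ onto $\mathcal C(\mathbf y)$, as is well known (Bogdan et al., 2015).

If $b\sup h\le1$, then $w-a-bF(w)$ is nondecreasing. The projection of $\bar\beta$ then merely replaces the negative values of $|y_j|-a-bF(|y_j|)$ by zero. Projections are contractions, so (ii) follows from (12).

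For (i), note that $E\|\bar\beta-\beta\|^2=p\{1-G(a+bF)\}$. By (12), it suffices to prove that $\hat\beta$ has no larger risk than $\tilde\beta$ at every fixed $\beta$.

Both estimators are equivariant under signed permutations $T$. Their risks at $\beta$ thus equal their Bayes risks for the prior given by $T\beta$ with $T$ uniform. The posterior mean under this prior is $\nabla\Psi(\mathbf y)$, where

$$\Psi(\mathbf y)=\log\sum_T\exp(\mathbf y^TT\beta).$$

The function $\Psi$ is convex and invariant under signed permutations. Let $d$ be one of the vectors $e_j$ or $e_j\pm e_k$, with $e_j$ the coordinate vectors. Monotonicity of $\nabla\Psi$ between $\mathbf y$ and its reflection in $d^\perp$ gives $(d^T\mathbf y)\{d^T\nabla\Psi(\mathbf y)\}\ge0$. So $\nabla\Psi(\mathbf y)\in\mathcal C(\mathbf y)$ almost surely.

Consequently $\hat\beta$ is at least as close to the posterior mean as $\tilde\beta$ is, and its Bayes risk is no larger. ∎

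*Proof of Theorem 2.* Replacing $\mathbf y$ by $\mathbf X^T\mathbf y/\sigma$ reduces the problem to $\mathbf X=\mathbf I$ and $\sigma=1$. Let $B$ be uniform on the entries of $\beta$, so that $\Delta_E=pG_E$. Put $N=p-\alpha\Delta_E$. Proposition 1 and Lemma 2 give $p-\Delta_O\le(\sqrt N+\sqrt3)^2$, that is,

$$\Delta_O\ge\alpha\Delta_E-2\sqrt{3N}-3 .$$

If $\alpha\Delta_E\le4\sqrt p$, then (2) is trivial. Otherwise $\sqrt N<\sqrt p-2$, so $2\sqrt{3N}+3<4\sqrt p$. This proves (2).

For sharpness, let $\beta_j$ be $s$ times the $j/(p+1)$ quantile of the density $\frac32(1-x^2)$ on $[0,1]$. Below, $o(1)$ refers to $p\to\infty$ followed by $s\to\infty$. Ridge regression gives $\Delta_E/p\ge\{5+o(1)\}/s^2$.

As $p\to\infty$, the density (3) converges uniformly to the folded normal convolution of the scaled, symmetrized parabola. Convolution increases neither the supremum nor the $L^2$ norm, so

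$$\sup h\le\frac{3/2+o(1)}s,\qquad\int h^2\le\frac{6/5+o(1)}s .$$

For $a\le3$ and $b\le4$, Lemma 2(ii) therefore applies. Its rule equals $w$ exactly on $[0,\lambda]$, where $\lambda=a+bF(\lambda)$. It follows that $\lambda=a\{1+o(1)\}$ and $F(\lambda)\le a\{3/2+o(1)\}/s$. Uniformly on this rectangle,

$$Er'(W)\le\frac{1+o(1)}s\Big(\frac32a+\frac65b\Big),\qquad Er(W)^2\ge\{1-o(1)\}\Big(a^2+ab+\frac{b^2}3\Big). \tag{13}$$

Comparing coefficients shows that $(\frac32a+\frac65b)^2\le\frac{108}{25}(a^2+ab+b^2/3)$. By (4) and Lemma 2(ii), the OSCAR gain on the rectangle is at most $p\{108/25+o(1)\}/s^2$.

It remains to exclude larger parameters. The projection in Lemma 2 is the positive part of an isotonic regression, which preserves coordinatewise order. Hence $|y_j-\hat\beta_j|=|y_j|-|\hat\beta_j|$ is nondecreasing in $a$ and $b$. At $(3,0)$ and $(0,4)$, (13) and Lemma 2(ii) give $E\|\mathbf y-\hat\beta\|^2>4p$ for large $s$ and $p$. The same then holds everywhere outside the rectangle. By the triangle inequality the risk there exceeds $p$, so the gain is negative.

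Thus $\Delta_O/\Delta_E\le108/125+o(1)$, while $\Delta_E$ is of order $p$ for each fixed $s$. ∎

*The remark after Theorem 2.* Take $\sigma=1$ and $|B|=\mu$. Then (3) gives $\int h^2\ge1/(2\sqrt\pi)$. The rule $bF$ with $b=3/(2\sqrt\pi)<1$ has gain at least $3/(4\pi)$, and Lemma 2(i) gives the bound on $\Delta_O$.

An Elastic Net rule with nonnegative gain has $Er(W)^2\le2$. As $\mu\to\infty$, this forces $\kappa\to0$ and keeps $\lambda$ bounded. Its gain is at most $2\{F(\lambda)+\kappa\}$, which tends to zero.

## Appendix D

The following results of Hu and Lu (2019, Propositions 1 and 2 and Theorem 1) are used in the model of Theorem 3. Let the weights $0\le w_1\le\dots\le w_p$ have empirical laws that converge, along with their second moments, to the law of a variable $\Lambda\not\equiv0$. Put $J_w(v)=\sum_jw_j|v|_{(j)}$.

1. For each $\tau>0$ there is an odd, nondecreasing, 1-Lipschitz function $\eta_{\tau,\Lambda}$ with the following property. Suppose that the empirical law of $u\in\mathbb R^p$ converges in the same sense to that of $B+\tau Z$. Then the minimizer of $\frac12\|u-v\|^2+J_w(v)$ is within $o(\sqrt p)$ of $(\eta_{\tau,\Lambda}(u_j))_j$.

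2. With $\eta=\eta_{\tau,\nu\Lambda}$, the equations
$$\delta(\tau^2-\sigma^2)=E\{\eta(B+\tau Z)-B\}^2,\qquad\nu^{-1}=1-\delta^{-1}E\eta'(B+\tau Z) \tag{14}$$
have a unique solution $(\tau,\nu)$. For the regression estimate with penalty $J_w$, the empirical law of $(\hat\beta_j,\beta_j)$ converges in probability, with second moments, to that of $(\eta(B+\tau Z),B)$.

*Proof of Theorem 3.* The choice $a=b=0$ is least squares. Its limiting loss is $L_0=\delta(\tau_0^2-\sigma^2)$, where $\tau_0^2=\delta\sigma^2/(\delta-1)$. For other choices, the existence of $L_O$ follows from (14).

*Step 1: the Elastic Net.* Fix $(a,b)\ne(0,0)$, and let $e_\nu(y)=\operatorname{sign}(y)(|y|-\nu a)_+/(1+\nu b)$. Its root mean squared error at noise level $\tau$ is at most $\tau+(EB^2)^{1/2}$. Since $\delta>1$, Brouwer's theorem on $[\sigma,\bar\tau]\times[1,\delta/(\delta-1)]$, for large $\bar\tau$, gives a solution $(\tau_E,\nu)$ of (14) with $\eta=e_\nu$.

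Let $u_j$ be i.i.d. copies of $B+\tau_EZ$, independent of the data. Put $w_j=a+be_\nu(|u|_{(j)})$, and call the limit law of these weights $\Lambda$. The sequence $|u|_{(j)}-\nu w_j$ is nondecreasing, with positive part $e_\nu(|u|_{(j)})$. The projection formula in Appendix C, which holds for any ordered weights, then shows that $\eta_{\tau_E,\nu\Lambda}=e_\nu$.

Hence the regression estimate $\check\beta$ with penalty $J_w$ has limiting law $e_\nu(B+\tau_EZ)$. In particular, the weights $w_j'=a+b|\check\beta|_{(j)}$ satisfy $\|w-w'\|=o_P(\sqrt p)$. Convexity of $ax+bx^2/2$ gives, for every $v$,

$$J_E(v)-J_E(\check\beta)\ge J_{w'}(v)-J_{w'}(\check\beta)\ge J_w(v)-J_w(\check\beta)-\|w-w'\|\,\|v-\check\beta\|.$$

Take $v$ to be the Elastic Net estimate. Optimality of $v$ and $\check\beta$ for their respective criteria yields

$$\tfrac12\|\mathbf X(v-\check\beta)\|^2\le\|w-w'\|\,\|v-\check\beta\|.$$

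The smallest singular value of $\mathbf X$ tends to $1-\delta^{-1/2}>0$, so $\|v-\check\beta\|=o_P(\sqrt p)$. Therefore

$$L_E(a,b)=\delta(\tau_E^2-\sigma^2)=E\{e_\nu(B+\tau_EZ)-B\}^2 .$$

Let $g(\tau)$ be the value of $G_E$ for the variable $B/\tau$. It follows that

$$(\delta-1)(\tau_0^2-\tau_E^2)=\tau_E^2-L_E(a,b)\le\tau_E^2\,g(\tau_E). \tag{15}$$

*Step 2: $g$ is nondecreasing.* Let $e$ be the estimate given by $r_{\lambda,\kappa}$, evaluated at $\mu+Z$ with $\mu\ge0$. Then $ee'=(1-\kappa)e$, $e'\le1-\kappa$ and $Ee\le\mu$. Thus

$$\frac d{d\mu}E(e-\mu)^2=2E\{(e-\mu)(e'-1)\}\ge2\kappa(\mu-Ee)\ge0 .$$

The risk is also even in $\mu$, so scaling $B$ toward zero cannot lower any Elastic Net gain.

*Step 3: the OSCAR.* If $\tau_E\ge\tau_0$, the Elastic Net has no positive gain and there is nothing to prove. Otherwise fix $\alpha'\in(0,\alpha)$ and put

$$\tau_*^2=\tau_0^2-\alpha'(\tau_0^2-\tau_E^2)\ge\tau_E^2 .$$

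By (15) and Step 2, $g(\tau_*)>0$. Proposition 1, applied to $B/\tau_*$, gives a rule of type I or II with gain above $\alpha'g(\tau_*)$. Let $(a_*,b_*)$ be its parameters multiplied by $\tau_*$. Let $\Lambda_*$ be uniform on $[a_*,a_*+b_*]$, and define

$$\ell(\tau)=E\{\eta_{\tau,\Lambda_*}(B+\tau Z)-B\}^2 .$$

This is the limiting loss per coordinate of the OSCAR with parameters $(a_*,b_*)$ in the orthogonal model at noise level $\tau$. That estimate is 1-Lipschitz in the data, so $\ell^{1/2}$ is 1-Lipschitz in $\tau$. Lemma 2, Fatou's lemma, Step 2 and (15) give

$$\ell(\tau_*)\le\tau_*^2\{1-\alpha'g(\tau_*)\}\le\tau_*^2-\alpha'(\delta-1)(\tau_0^2-\tau_E^2)=\delta(\tau_*^2-\sigma^2).$$

Since $\ell(\sigma)\ge0$, some $\tau\in[\sigma,\tau_*]$ satisfies $\ell(\tau)=\delta(\tau^2-\sigma^2)$. Define $\nu_*$ by the second equation of (14) with $\eta=\eta_{\tau,\Lambda_*}$. It is positive and finite because $\eta'\le1<\delta$.

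Then $(\tau,\nu_*)$ solves (14) for the weight law $\Lambda_*/\nu_*$. By uniqueness,

$$L_0-L_O(a_*/\nu_*,\,b_*/\nu_*)=\delta(\tau_0^2-\tau^2)\ge\alpha'\{L_0-L_E(a,b)\}.$$

Let $\alpha'\uparrow\alpha$ and take the supremum over $(a,b)$. ∎
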